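\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Affine ranks determine the smallest ReLU memorizer:\\ a sharp analysis for every separated dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a ReLU network must be to memorize a \emph{given} dataset. For $N$ points in general position in $\R^d$, known constructions use $O(\min\{\sqrt N,N/d\})$ hidden nodes. We show that when $N^{1/3}\ll d\le N/\mathrm{polylog}\,N$, the right number for binary labels is $(1+o(1))\sqrt{2N/d}$. This holds for every such dataset that is mildly separated, however ill-conditioned it is. The result is a case of a formula for arbitrary data. With $q$ classes, the least number of nodes is asymptotically the least $u$ such that every subset $S$ satisfies $|S|\log_2q\le u^3/6+\rk(S)\,u^2/2$, where $\rk$ is the affine rank. The additive error is polylogarithmic in $N$ plus the logarithm of the aspect ratio. For fully-connected networks of width $w$ and depth $L$, with $\mathrm{polylog}\,N\le L\le w^{o(1)}$, we prove the same criterion with right-hand side $(w^2L^2/2+\rk(S)\,wL)\log_2w$. In particular, every separated dataset in general position is asymptotically as easy to shatter as the easiest dataset of its size and dimension.
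\end{abstract}

\section{Introduction}

A basic question about neural networks is how small they can be while still fitting arbitrary labels. Yun, Sra and Jadbabaie \cite{YSJ} measured size by the number of hidden nodes. They showed that $O(\sqrt N)$ ReLU nodes memorize any $N$ distinct points. They also showed that, for a fixed number of classes, $O(N/d)$ nodes memorize any $N$ points in general position in $\R^d$. Later work reduced the number of \emph{parameters} for separated data \cite{PLYS,VYS}. As far as we know, $O(\min\{\sqrt N,N/d\})$ has remained the best published bound on the number of nodes for such data.

These are worst-case guarantees, while VC dimension describes the most favorable dataset. Neither tells us what the dataset at hand requires, or which of its features matter. We therefore fix the inputs and study the following quantity.

\begin{definition}
Let $X\subset\R^d$ be finite and $q\ge2$. An architecture $f_\theta$ \textbf{memorizes} $X$ with $q$ classes if
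\begin{quote}
\textbf{for every} $y:X\to\{0,\dots,q-1\}$ \textbf{there is} a parameter $\theta$ with $f_\theta=y$ on $X$.
\end{quote}
We write $U(X,q)$ for the least number of hidden nodes in a feedforward ReLU architecture that does so.
\end{definition}

One might expect $U(X,q)$ to depend on margins, on clusters, or on the spectrum of the data matrix. We show that, to leading order, it depends only on which subsets of $X$ are affinely dependent. The one metric condition is that the points not be exponentially close to each other.

\subsection{Summary of contributions}

Here $\rk(S)$ is the affine rank of $S$, and $\Delta$ is the ratio of the largest to the smallest distance in $X$. Logarithms are in base two.

\paragraph{1. A formula for every dataset.}
\begin{itemize}
\item Theorem~\ref{thm:main} determines $U(X,q)$ up to a factor $1\pm\eps$ and an additive term $\log\Delta+\mathrm{polylog}\,N$. It is the least $u$ with $|S|\log q\le u^3/6+\rk(S)u^2/2$ for all $S\subseteq X$.
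\item Corollary~\ref{cor:growth} determines the exponent of the number of labelings of $X$ that a smaller network can fit.
\item Theorem~\ref{thm:fnn} gives the corresponding criterion, with sharp constants, for fully-connected networks (FNNs) of prescribed width and depth.
\end{itemize}

\paragraph{2. Data in general position.}
\begin{itemize}
\item Corollary~\ref{cor:best} shows that if a network of some size memorizes \emph{one} set of $N$ points in $\R^d$, then essentially the same size suffices for \emph{every} separated set of $N$ points in general position.
\item Corollary~\ref{cor:resnet} treats the residual networks of \cite{YSJ} in high dimension. It replaces their bound $4N/d+6q$ by $(1+o(1))\sqrt{2N\log q/d}$, which is optimal.
\end{itemize}

\subsection{Related work}

\paragraph{Counting nodes.}
The bound $O(N/d)$ under general position goes back to Baum \cite{Baum} for threshold networks. ReLU versions appear in \cite{YSJ,BELM}. The bound $O(\sqrt N)$ is due to Huang \cite{Huang} for sigmoids and to \cite{YSJ} for ReLU; see also \cite{Ver}. He and Papakonstantinou \cite{HP} study how weight precision can replace nodes on Boolean inputs.

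\paragraph{Separated data.}
Park et al.\ \cite{PLYS} memorize separated data with $O(N^{2/3})$ parameters. Vardi, Yehudai and Shamir \cite{VYS} improve this to $\widetilde O(\sqrt N)$. They ask whether memorizing all separated sets is as easy as shattering one. Yang and Yang \cite{YY} obtain $w^2L^2\log w=O(N\log(q/\delta))$ for $\delta$-separated points in a ball of fixed dimension. All three constructions first project the data to a line, so they gain nothing from the dimension.

\paragraph{VC dimension.}
Bartlett et al.\ \cite{BHLM} prove the bounds $O(WU)$ and $O(WL\log W)$ for networks with $W$ parameters, $U$ nodes and $L$ layers. Their nearly matching constructions use bit extraction \cite{BMM} on specially designed inputs. Our lower bounds on size refine their counting argument. Our main work is to attain these bounds on inputs that we cannot choose.

\paragraph{Borrowed techniques.}
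We use the tent map of \cite{Tel} and the two-layer tables of \cite{Huang,YSJ}. Hashing keys into buckets that share their randomness comes from data structures \cite{DP,DR}. We also use the principal partition of a matroid \cite{Fuj}, radial isotropic position \cite{Barthe,For}, and a second moment argument like that of the leftover hash lemma \cite{ILL}. Building one large block with a negligible control circuit follows Lupanov \cite{Lup}.

\section{Problem setting and notation}

A ReLU network with $U$ hidden nodes computes
\[
g_j(x)=\sigma\Big(\ip{a_j}{x}+c_j+\sum_{i<j}a_{ij}g_i(x)\Big),\qquad j\in[U]=\{1,\dots,U\},
\]
where $\sigma(t)=\max\{t,0\}$. Its output is an affine function of $x,g_1,\dots,g_U$. Weights are arbitrary reals. Every feedforward ReLU architecture is a special case. An FNN is a network whose nodes form layers, with connections only between consecutive layers. Its depth $L$ is the number of hidden layers.

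Throughout, $X\subset\R^d$ has $N$ points and $2\le q\le N$. Put $\tilde x=(x,1)$ and
\[
\rk(S)=\dim\operatorname{span}\{\tilde x:x\in S\},\qquad
\Delta=\frac{\max_{x,x'\in X}\|x-x'\|}{\min_{x\ne x'\in X}\|x-x'\|}.
\]
In all statements $C$ is a sufficiently large absolute constant, $\eps\in(0,1/10]$ is arbitrary, and $N\ge N_0(\eps)$. The threshold $N_0$ does not depend on $X$, $d$ or $q$. The notation $o(\cdot)$ refers to $N\to\infty$.

\section{The smallest memorizer of a given dataset}

\subsection{Main results}

Define
\[
\Phi(u,r)=\frac{u^3}{6}+\frac{ru^2}{2},\qquad
u^*=\min\big\{u\ge0:\ |S|\log q\le\Phi(u,\rk S)\text{ for all }S\subseteq X\big\}.
\]

\begin{theorem}\label{thm:main}
Every dataset $X$ satisfies
\[
(1-\eps)u^*-\log^CN\ \le\ U(X,q)\ \le\ (1+\eps)u^*+\log\Delta+\log^CN .
\]
Moreover, networks with at most $(1-\eps)u^*-\log^CN$ nodes fit at most a fraction $2^{-\eps(u^*)^3/6}$ of the labelings, even if their output is rounded to the nearest class.
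\end{theorem}

Thus $U(X,q)=(1+o(1))u^*$ whenever $u^*\ge\log^{C+1}N$ and $\log\Delta=o(u^*)$. Ranks also govern what happens below this threshold.

\begin{corollary}\label{cor:growth}
Suppose $U\ge\log^{C+1}N$ and $\log\Delta=o(U)$. Networks with $U$ nodes fit $2^{(1+o(1))G}$ binary labelings of $X$, where
\[
G=\min\Big\{N,\ \min_{S\subseteq X}\big(\Phi(U,\rk S)+|X\setminus S|\big)\Big\}.
\]
\end{corollary}

\paragraph{Proof ideas.}
On a set of rank $r$, node $j$ has $r+j-1$ effective parameters. Each of the $U-j$ later nodes can extract one more bit from a parameter. Summing over $j$ gives about $\Phi(U,r)$ bits, and Appendix~\ref{app:lower} turns this into the lower bound.

The difficulty is to attain the term $rU^2/2$. An input weight vector is visible only through its inner products with the data, and these may be arbitrarily close to dependent. Moreover, when $r\gg U$, the weights between hidden nodes hold far fewer than $N$ bits. They cannot store an arbitrary partition of the data into good groups, or even one random bit per point.

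We first put the data in radial isotropic position, which positive homogeneity lets us do almost for free. A short hash then spreads the points over cells, with no direction overloaded in any cell. One vector can store the labels of such a cell at the optimal rate, provided that its points have independent random seeds. We extract these seeds from the data itself, using a few Gaussian projections. This gives a retrieval scheme that does not depend on the architecture (Proposition~\ref{prop:scheme}). Appendices~\ref{app:upper} and~\ref{app:fnn} implement it.

\subsection{Discussion}

\paragraph{Conditioning does not matter.}
The theorem involves no singular values or angles. Take $N$ equally spaced points on a line in $\R^d$, with $d=\lfloor N^{0.9}\rfloor$ and $q=2$. They need $\Theta(N^{1/3})$ nodes. After an arbitrarily small generic perturbation they need $\Theta(N^{0.05})$.

\paragraph{The aspect ratio.}
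Some dependence on $\Delta$ is unavoidable. Sontag \cite{Son} proved that shattering a dense family of $N$-point sets takes at least $(N-1)/2$ parameters; see \cite{Sie} for a quantitative version. Hence some sets in general position need $\Omega(\min\{\sqrt N,N/d\})$ nodes. Our bound allows $\Delta$ to be as large as $2^{o(u^*)}$.

\paragraph{Precision and training.}
Our networks use exact arithmetic and weights of high precision. High precision is necessary whenever there are far fewer parameters than points \cite{VYS}. The proofs establish existence and make no claim about training. The additive term $\log^CN$ is too large to give useful numbers for benchmark datasets.

\subsection{Extension to networks of prescribed width and depth}

For the FNN with $L$ hidden layers of width $w$, put
\[
\Psi(r)=\Big(\frac{w^2L^2}{2}+rwL\Big)\log w .
\]

\begin{theorem}\label{thm:fnn}
Let $X$ be any dataset and let $w,L\ge\log^CN$.
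\begin{itemize}
\item[(a)] If $\log\Delta\le\eps L\log w$ and $|S|\log q\le(1-C\eps)\Psi(\rk S)$ for all $S\subseteq X$, then this FNN memorizes $X$ with $q$ classes.
\item[(b)] If $L\le w^\eps$ and this FNN memorizes $X$ with $q$ classes, then $|S|\log q\le(1+5\eps)\Psi(\rk S)$ for all $S\subseteq X$.
\end{itemize}
\end{theorem}

In this range, part (a) removes the factor $\log(1/\delta)$ from the bound of \cite{YY} and adds the gain from rank. If the widths may vary, FNNs come within a polylogarithmic factor of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:fnn}
Every dataset is memorized by an FNN with at most $u^*\log^C(N\Delta)$ hidden nodes.
\end{corollary}

\section{Classification of data in general position}

\begin{assumption}\label{asm:gp}
We have $N\ge d+1$, and any $d+1$ points of $X$ are affinely independent.
\end{assumption}

Under this assumption only the constraint $S=X$ matters.

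\begin{corollary}\label{cor:best}
If $X$ satisfies Assumption~\ref{asm:gp}, then $u^*$ is the positive root of $\Phi(u,d+1)=N\log q$. For every other set $X'$ of $N$ points in $\R^d$,
\[
U(X,q)\le(1+3\eps)\,U(X',q)+\log\Delta+3\log^CN .
\]
\end{corollary}

This answers the node-count version of the question in \cite{VYS}, in every dimension. For data in general position the answer is yes, with constant one. Without general position it is no, as the collinear example shows.

Next consider the residual networks (ResNets) of \cite{YSJ}, whose state stays in $\R^d$:
\[
h^0=x,\qquad h^l=h^{l-1}+\mathbf V^l\sigma(\mathbf U^lh^{l-1}+\mathbf b^l)+\mathbf c^l\quad(l<L).
\]
Their output $\mathbf V^L\sigma(\mathbf U^Lh^{L-1}+\mathbf b^L)+\mathbf c^L$ must equal the one-hot encoding of the class.

\begin{corollary}\label{cor:resnet}
Let $X$ satisfy Assumption~\ref{asm:gp} and put $u=\sqrt{2N\log q/d}$. Suppose that $\log^{C+1}N\le u=o(d)$ and $q+\log\Delta=o(u)$. Then the smallest ResNet that fits every labeling of $X$ has $(1+o(1))u$ hidden nodes.
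\end{corollary}

\section{Conclusion and future work}

For separated data, the size of the smallest ReLU memorizer is determined to leading order by the affine ranks of subsets. In general position and high dimension, the answer is quadratically smaller than the classical $N/d$. Three questions remain. Does a rank criterion hold at constant depth or constant width? Can memorizers of optimal size be found in polynomial time? What replaces the formula when $\log\Delta$ exceeds $u^*$?

\begin{thebibliography}{99}\small
\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20, 2019.
\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
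\bibitem{Baum} E. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity} 4, 1988.
\bibitem{BELM} S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
\bibitem{DP} M. Dietzfelbinger, R. Pagh. Succinct data structures for retrieval and approximate membership. \emph{ICALP}, 2008.
\bibitem{DR} M. Dietzfelbinger, M. Rink. Applications of a splitting trick. \emph{ICALP}, 2009.
\bibitem{For} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{JCSS} 65, 2002.
\bibitem{Fuj} S. Fujishige. Theory of principal partitions revisited. In \emph{Research Trends in Combinatorial Optimization}, 2009.
\bibitem{GJ} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
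\bibitem{HP} S. He, P. Papakonstantinou. The effect of weight precision on the neuron count in deep ReLU networks. \emph{ICML}, 2024.
\bibitem{Huang} G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Trans. Neural Netw.} 14, 2003.
\bibitem{ILL} R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.
\bibitem{Lup} O. Lupanov. A method of circuit synthesis. \emph{Izv. VUZ Radiofizika} 1, 1958.
\bibitem{Ox} J. Oxley. \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\bibitem{PLYS} S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. \emph{COLT}, 2021.
\bibitem{Sie} J. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.
\bibitem{Son} E. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Comput.} 9, 1997.
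\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{VYS} G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.
\bibitem{Ver} R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.
\bibitem{YY} X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
\bibitem{YSJ} C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}, 2019. arXiv:1810.07770.
\end{thebibliography}

\appendix

\section{Building blocks and the retrieval scheme}

Write $b=\log q$. The symbol $\pl$ denotes a quantity at most $c_\eps\log^cN$, where $c$ is an absolute constant smaller than $C$. A \emph{small circuit} is a Boolean circuit of size $\pl$.

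\subsection{Elementary operations}\label{app:ops}

Our networks need only be correct on the finite set $X$. So for a real signal $s$, a bit $\chi$ and a large enough constant $M$,
\[
\mathbf 1[s\ge0]=\sigma(Ms+1)-\sigma(Ms),\qquad
\chi s=\sigma(s-M(1-\chi))-\sigma(-s-M(1-\chi)).
\]
Hence a Boolean gate, a test for zero, or a choice between two signals costs $O(1)$ nodes. If $s'>0$ and $0\le s<2^\ell s'$, long division gives the binary digits of $\lfloor s/s'\rfloor$ with $O(\ell)$ nodes. If $k$ is given by $\ell$ binary digits, then $2^{-k}s$ costs $O(\ell)$ nodes, with one choice per digit. In an FNN, the node $\sigma(s+M)$ carries a signal through a layer. So a network with $\pl$ inputs and $\pl$ nodes fits in width and depth $\pl$.

Let $\tau(s)=\dist(s,2\mathbb Z)$. This function is even and $1$-Lipschitz, and $\tau(k\tau(s))=\tau(ks)$ for integers $k$. For $t\in[0,1]$ we have $\tau(2t)=2t-4\sigma(t-\frac12)$, so a \emph{chain} of $n$ nodes computes $\tau(2^nt)$. In an FNN, one layer of $2^g$ nodes computes $\tau(2^gt)$. A chain for $\tau(2^nt)$ also computes $\tau(2^st)$ for a variable $s\in\{0,\dots,n\}$, if we feed it $2^{s-n}t$.

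A unimodal density $f$ satisfies $|\sum_{k\in\mathbb Z}f(t+2k)-\frac12|\le\max f$, by comparison with its integral. Consequently, if $Y$ is Gaussian with any mean and standard deviation $s$, then
\begin{equation}\label{eq:wrap}
\text{the density of $\tau(Y)$ on $[0,1]$ is within $1/s$ of $1$.}
\end{equation}

\begin{lemma}\label{lem:key}
There is an affine function $s$, with $|s|\le2N\Delta$ on $X$, such that $\mathrm{key}(x)=\lfloor2^{\lceil3\log N\rceil}\tau(s(x))\rfloor$ is injective on $X$.
\end{lemma}

\begin{proof}
Scale $X$ so that its smallest distance is $1$, and fix $x_0\in X$. Let $s(x)=\ip{\gamma}{x-x_0}+\gamma_0$ with $(\gamma,\gamma_0)$ standard Gaussian. If two keys agree, then $\tau(s(x)\pm s(x'))\le N^{-3}$ for one choice of sign. Both variables have standard deviation at least $1$. By \eqref{eq:wrap}, some two keys agree with probability at most $2/N$. By Chebyshev's inequality, the bound on $|s|$ fails with probability at most $1/N$.
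\end{proof}

Computing the key takes a chain of length $\lceil\log(2N\Delta)\rceil$ and $O(\log N)$ further nodes.

\subsection{Statement of the scheme}

Fix the parameters
\[
t_0=\lceil7\eps^{-1}\log N\rceil,\qquad \mu=2t_0^2,\qquad R=2^{\lceil(\mu+1)b+5\log N\rceil},
\]
\[
\beta=\log R+\lceil5\log N\rceil,\qquad h=\lceil40\log N\rceil .
\]
Then $\beta\le(1+\eps)\mu b=\pl$ and $h=o(\beta)$.

A \emph{memory} consists of $O_\eps(1)$ banks of \emph{registers}. The registers in a bank are indexed by a box $[n_1]\times[n_2]\times[n_3]$. They share a type, \emph{scalar} or \emph{vector}, and a \emph{length}, which is a positive multiple of $\beta$. In our networks a scalar register is a weight between hidden nodes, and a vector register is the input weight vector of a node. The length is the number of bits that later nodes can extract from it.

\begin{proposition}\label{prop:scheme}
Let $A,B\in[1,N^5]$ be the total lengths of the scalar and the vector registers of a memory. Suppose that
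\begin{equation}\label{eq:hyp}
(1+\eps)^5|S|\,b\le A+B\rk(S)\qquad\text{for all }S\subseteq X.
\end{equation}
For every labeling $y$ there exist the following:
\begin{itemize}
\item affine functions $\nu,\psi_1,\dots,\psi_J$, with $J=\pl$ and $\nu\ne0$ on $X$;
\item for each register $\rho$, a function $v_\rho:X\to[-1,1]$, which is constant if $\rho$ is scalar and is an affine function divided by $|\nu|$ if $\rho$ is vector.
\end{itemize}
With these, $y(x)$ is computed for every $x\in X$ in three steps.
\begin{enumerate}
\item A small circuit receives $\mathrm{key}(x)$ and $\pl$ bits, each saying whether some affine function vanishes at $x$. It returns a register $\rho$, an integer $1\le k\le\mathrm{length}(\rho)/\beta$, and signs $r_1,\dots,r_J$.
\item With $F(x)=\sum_jr_j\psi_j(x)/|\nu(x)|\in[-1,1]$, compute
\[
t=\tau\big(2^{k\beta}v_\rho(x)\big),\qquad t'=\tau\big(2^{kh}F(x)\big).
\]
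An error of $1/(32NR)$ in $t$ is allowed.
\item A small circuit returns $y(x)$ from the first $\pl$ binary digits of $t$ and $t'$.
\end{enumerate}
\end{proposition}

\paragraph{Avoiding the division by $|\nu|$.}
Suppose a network computes $y(x)$ from the vector values $v_\rho(x)$, the values $\psi_j(x)/|\nu(x)|$, and $\pl$ bits. Multiply all of these inputs, and all biases, by $|\nu(x)|$. By positive homogeneity the output becomes $|\nu(x)|y(x)$, and long division recovers $y(x)$. The new inputs are affine functions of $x$ or products of a bit with $|\nu(x)|$. The biases become weights from a node that holds $|\nu(x)|$. This costs $\pl$ nodes. In an FNN it costs $\pl$ in width and in depth. We may therefore treat the quotients as given.

\section{Proof of Proposition~\ref{prop:scheme}}

\subsection{Proof sketch}

A \emph{cell} is a pair $(\rho,k)$ as in step 1. There are $A/\beta$ scalar cells and $B/\beta$ vector cells. We first choose, for each point, its probability of going to a vector cell, and we normalize the data. Next we hash the points to cells. We then show that a cell can store its labels when its points have independent seeds. Finally we produce seeds that are nearly independent within each register, and fill the registers one cell at a time.

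We use two matrix Chernoff estimates \cite[Theorem 1.1 and Lemmas 3.4, 5.8]{Tro}. Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $1$. Then for $\theta>0$,
\begin{gather}
\E\tr e^{\theta Y}\le n\exp\big((e^\theta-1)\|\E Y\|\big),\label{eq:mgf}\\
\Pr\big[\lambda_{\min}(Y)\le\tfrac12\lambda_{\min}(\E Y)\big]\le n\exp\big(-\lambda_{\min}(\E Y)/8\big).\label{eq:low}
\end{gather}
We also use a standard fact about hashing. Evaluating a random polynomial of degree less than $t$ over a field of size $2^{O(\log N)}$ at the keys gives $t$-wise independent uniform strings. For $t=\pl$ this is done by a small circuit.

\subsection{Split and normalize the data}

Identify the span of the vectors $\tilde x$ with $\R^D$, where $D\le N$. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:split}
Suppose $|S|\le a+\kappa\rk(S)$ for all $S\subseteq X$, where $\kappa\ge1/N$. There is $p:X\to(0,1]$ such that
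\[
\sum_{x\in X}(1-p(x))\le a,\qquad \sum_{\tilde x\in V}p(x)\le(1+\eps)\kappa\dim V\quad\text{for every subspace }V.
\]
The function $p$ takes $\pl$ values, and each sublevel set of $p$ is the zero set in $X$ of an affine function.
\end{lemma}

\begin{lemma}\label{lem:forster}
Suppose $p\ge0$ and $\sum_{\tilde x\in V}p(x)\le\kappa_1\dim V$ for every subspace $V$. For each $\kappa_2>\kappa_1$ there is an invertible matrix $T$ such that the unit vectors $z_x=T\tilde x/\|T\tilde x\|$ satisfy $\sum_xp(x)z_xz_x^\top\preceq\kappa_2I$.
\end{lemma}

Apply them with $a=A/((1+\eps)^5b)$, $\kappa=B/((1+\eps)^5b)$, $\kappa_1=(1+\eps)\kappa$ and $\kappa_2=(1+\eps)^2\kappa$.

With positive probability, a standard Gaussian vector $v$ satisfies $1/(4N)\le|\ip v{z_x}|\le2N$ for all $x$. Fix such a $v$ and define
\[
\nu(x)=\frac{\ip v{T\tilde x}}{2N},\qquad \hat z_x=\frac{T\tilde x}{|\nu(x)|}=\lambda_xz_x .
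\]
Then $1\le\lambda_x\le8N^2$.

\subsection{Hash the points to cells}

Ideally, $x$ goes to a uniform vector cell with probability $p(x)$, and to a uniform scalar cell otherwise. Given the zero tests that determine $p(x)$ and $O(\log N)$ uniform bits, a small circuit samples this distribution to within $1/N$ in total variation. It picks a bank by comparing with fixed thresholds, and it picks each index by reduction modulo its range. We supply the bits by a $t_0$-wise independent hash of the key.

For a vector cell let $Y=\sum z_xz_x^\top$, summed over the points sent there. For a scalar cell let $Y$ be the number of such points, viewed as a $1\times1$ matrix. In both cases
\[
\|\E Y\|\le\max\Big\{\frac{\kappa_2\beta}{B},\frac{a\beta}{A}\Big\}+1\le\frac{\mu}{(1+\eps)^2}+1\le\mu_0:=\frac\mu{1+\eps}.
\]
The moment $\E\tr Y^{t_0}$ is the same as under full independence. Put $\theta=t_0/\mu_0\le1$. We have $s^{t_0}\le(t_0/(e\theta))^{t_0}e^{\theta s}$ for $s\ge0$, and $e^\theta-1\le\theta+\theta^2$. So \eqref{eq:mgf} gives
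\[
\E\tr Y^{t_0}\le N(\mu_0/e)^{t_0}\exp(t_0+t_0^2/\mu_0)\le eN\mu_0^{t_0}.
\]
By Markov's inequality, $\Pr[\|Y\|>\mu]\le eN(1+\eps)^{-t_0}\le eN^{-6}$. There are at most $2N^5$ cells. We can therefore fix a hash such that $\|Y\|\le\mu$ in every cell.

From now on we identify a cell with its set of points. Put $e_x=\hat z_x$ if $x$ lies in a vector cell, and $e_x=1\in\R^1$ otherwise. Let $\bar e_x=e_x/\|e_x\|$. Every cell $S$, of either type, satisfies
\begin{equation}\label{eq:load}
\sum_{x\in S}\bar e_x\bar e_x^\top\preceq\mu I\qquad\text{and}\qquad\sum_{x\in S}z_xz_x^\top\preceq\mu I .
\end{equation}

\subsection{Store the labels of one cell}

Let $\mathbb F$ be the field of size $2^{\lceil8\log N\rceil}$, with its elements numbered by their bit strings. A \emph{seed} is an element $\xi\in\mathbb F^3$, identified with an integer below $Q=|\mathbb F|^3\le8N^{24}$. For $i\in\{0,\dots,R\}$ with binary digits $i_l$, define
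\[
H_\xi(i)=\Big(\xi_1\sum_li_l\,\xi_2^{\,l}+\xi_3\Big)\bmod q .
\]
The expression in parentheses is evaluated in $\mathbb F$ and then read as an integer. If $i\ne i'$, the two inner sums agree for at most $\log R$ values of $\xi_2$. For any other $\xi_2$, the two field elements are independent and uniform. Since $q\le N$, a uniform seed satisfies, for every class $c$,
\begin{equation}\label{eq:hash}
\big|q\Pr[H_\xi(i)=c]-1\big|\le N^{-4},\qquad q^2\Pr[H_\xi(i)=H_\xi(i')=c]\le1+N^{-4}.
\end{equation}

\begin{lemma}\label{lem:cell}
Fix a nonempty cell $S$ and real offsets $(a_x)_{x\in S}$. Let the seeds $(\xi(x))_{x\in S}$ be independent and uniform. With probability at least $1-N^{-2}$, there is a vector $\omega$ with $\|\omega\|\le N$ such that, for every $x\in S$, the number $\zeta_x(\omega)=R\,\tau(a_x+\ip\omega{e_x})$ satisfies
\[
\dist(\zeta_x(\omega),\mathbb Z)\ge\frac1{16N},\qquad H_{\xi(x)}(\lfloor\zeta_x(\omega)\rfloor)=y(x).
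\]
\end{lemma}

\begin{proof}
Let $\omega,\omega'$ be independent standard Gaussian vectors, and let $m=|S|$. Let $\Omega$ be the set of vectors that satisfy the norm condition and all the distance conditions. By Markov's inequality and \eqref{eq:wrap}, its Gaussian measure $\pi$ is at least $1-1/N-1/4\ge1/2$.

Let $E=\{x\in S:\lfloor\zeta_x(\omega)\rfloor=\lfloor\zeta_x(\omega')\rfloor\}$. We claim that
\begin{equation}\label{eq:collide}
\E\big[q^{|E|}-1\big]\le4N^{-3}.
\end{equation}
Put $\eta=(\mu+1)^{-1/2}\ge1/N$. Call a sequence $x_1,\dots,x_n$ \emph{spread} if each $\bar e_{x_i}$ is at distance at least $\eta$ from the span of the earlier ones. If $E\neq\emptyset$, take a maximal spread sequence in $E$. Let $n\ge1$ be its length and $P$ the orthogonal projection onto its span. By maximality, $\|P\bar e_x\|^2\ge1-\eta^2$ for all $x\in E$. By \eqref{eq:load}, $\sum_{x\in S}\|P\bar e_x\|^2\le\mu n$. Hence $|E|\le(\mu+1)n$.

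Now fix a spread sequence. Conditionally on $\omega'$ and on $\ip\omega{e_{x_1}},\dots,\ip\omega{e_{x_{i-1}}}$, the variable $\ip\omega{e_{x_i}}$ is Gaussian with standard deviation at least $\eta$. By \eqref{eq:wrap}, the whole sequence lies in $E$ with probability at most $(2/(\eta R))^n$. There are at most $N^n$ sequences of length $n$, and $R\ge N^5q^{\mu+1}$. Therefore
\[
\E\big[q^{|E|}-1\big]\le\sum_{n\ge1}\Big(\frac{2Nq^{\mu+1}}{\eta R}\Big)^n\le\sum_{n\ge1}(2N^{-3})^n\le4N^{-3},
\]
which proves \eqref{eq:collide}.

Let $Z$ be the Gaussian measure of the set of $\omega\in\Omega$ that give all labels correctly. This is a function of the seeds. By \eqref{eq:hash}, \eqref{eq:collide} and independence,
\[
\E Z\ge(1-N^{-4})^mq^{-m}\pi,\qquad \E Z^2\le(1+N^{-4})^mq^{-2m}(\pi^2+4N^{-3}).
\]
Thus $\Pr[Z>0]\ge(\E Z)^2/\E Z^2\ge1-O(N^{-3})$.
\end{proof}

\subsection{Extract the seeds from the data}

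Let $J=\lceil24\mu\ln N\rceil$. Choose $r_1,\dots,r_J:X\to\{\pm1\}$ independently, each by a pairwise independent hash of the key. Fix a nonempty cell, let $G$ be the Gram matrix of its vectors $z_x$, and let $D_j=\operatorname{diag}(r_j(x))$. Then $\E D_jGD_j=I$, and $\|D_jGD_j\|\le\mu$ by \eqref{eq:load}. Apply \eqref{eq:low} to $\sum_jD_jGD_j/\mu$. With probability at least $1-N^{-2}$,
\begin{equation}\label{eq:gram}
\sum_jD_jGD_j\succeq\frac J2I\succeq I .
\end{equation}
At most $N$ cells are nonempty, so we can fix signs for which \eqref{eq:gram} holds in all of them. This completes the circuit of step 1.

For $k\le N^5$ and $j\le J$, let $\gamma_{k,j}$ be independent standard Gaussian vectors in $\R^D$. Define
\[
\Gamma_k(x)=N^5\sum_jr_j(x)\ip{\gamma_{k,j}}{\hat z_x},\qquad F(x)=\sum_k2^{-kh}\Gamma_k(x).
\]
This $F$ has the required form, with $\psi_j(x)=N^5\sum_k2^{-kh}\ip{\gamma_{k,j}}{T\tilde x}$. A point $x$ in cell $(\rho,k)$ receives the seed
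\[
\xi(x)=\big\lfloor Q\,\tau(2^{kh}F(x))\big\rfloor\bmod Q .
\]
Each $\Gamma_k(x)$ has standard deviation at most $N^8$. So the event $\mathcal G$ that $|\Gamma_k(x)|\le N^9$ for all $k$ and $x$ has probability at least $1-N^{-4}$. On $\mathcal G$ we have $|F|\le1$.

\begin{lemma}\label{lem:seeds}
For each register, the joint law of the seeds of its points is within $N^{-3}$, in total variation, of that of independent uniform seeds.
\end{lemma}

\begin{proof}
For $x$ in cell $(\rho,k)$, define $\xi'(x)$ like $\xi(x)$, but with $2^{kh}F(x)$ replaced by the truncated sum $\sum_{l\le k}2^{(k-l)h}\Gamma_l(x)$. On $\mathcal G$, the omitted terms sum to at most $2N^{-31}$ in absolute value. By \eqref{eq:wrap}, $\tau$ of the truncated sum lies this close to a multiple of $1/Q$ with probability at most $8QN^{-31}\le64N^{-7}$. So $\xi=\xi'$ on all of $X$ with probability at least $1-2N^{-4}$.

Fix $\rho$ and $k$, and condition on all $\gamma_{l,j}$ with $l<k$. This determines $\xi'$ on the earlier cells of $\rho$. On the cell $(\rho,k)$, the vector $(\Gamma_k(x))_x$ is Gaussian with covariance
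\[
N^{10}\operatorname{diag}(\lambda_x)\Big(\sum_jD_jGD_j\Big)\operatorname{diag}(\lambda_x)\succeq N^{10}I .
\]
It is therefore distributed as a vector of independent $\mathcal N(0,N^{10})$ variables plus an independent Gaussian vector. Condition on the latter as well. By \eqref{eq:wrap}, the seeds $\xi'(x)$ in the cell are then independent, and each is within $N^{-5}$ of uniform. Adding these errors over the successive cells of $\rho$ gives at most $N^{-4}$. The total error is at most $3N^{-4}$.
\end{proof}

\subsection{Fill the registers}

Fix a register $\rho$. We choose vectors $\omega_1,\omega_2,\dots$ for its cells in order, with $\omega_k=0$ for an empty cell. For a nonempty cell $(\rho,k)$ we seek $\omega_k$ as in Lemma~\ref{lem:cell}, with offsets
\[
a_x=\sum_{l<k}2^{(k-l)\beta}\ip{\omega_l}{e_x}.
\]
Each choice is made by a fixed rule from the seeds seen so far. So the offsets depend only on the seeds of earlier cells of $\rho$. If the seeds were independent and uniform, each nonempty cell would fail with conditional probability at most $N^{-2}$. By Lemma~\ref{lem:seeds}, the true seeds add at most $N^{-3}$ per nonempty register. The probability that $\mathcal G$ or some register fails is thus at most $N^{-4}+N\cdot N^{-2}+N\cdot N^{-3}<1$. Fix an outcome with no failure.

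Set $v_\rho(x)=\sum_k2^{-k\beta}\ip{\omega_k}{\hat z_x}$ for a vector register, and $v_\rho=\sum_k2^{-k\beta}\omega_k$ for a scalar one. Since $\|\omega_k\|\|\hat z_x\|\le8N^3$, we have $|v_\rho|\le1$ on $X$. For $x$ in cell $(\rho,k)$,
\[
\big|2^{k\beta}v_\rho(x)-a_x-\ip{\omega_k}{e_x}\big|\le16N^32^{-\beta}<\frac1{32NR}.
\]
Even with the allowed error in $t$, it follows that $|Rt-\zeta_x(\omega_k)|<1/(16N)$. Hence $\lfloor Rt\rfloor=\lfloor\zeta_x(\omega_k)\rfloor$, and
\[
y(x)=H_{\lfloor Qt'\rfloor\bmod Q}(\lfloor Rt\rfloor).
\]
This is the circuit of step 3. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Upper bound}\label{app:upper}

Let $K=\lceil1/\eps\rceil+2$, and let $n$ be the least multiple of $\beta$ with $(K-2)n\ge(1+\eps)^3u^*$. The main part of the network has $K$ blocks of $n$ nodes, indexed by $(c,j)\in[K]\times[n]$.

For $c<K$, node $(c,j)$ has one vector register, also called $(c,j)$. It has one scalar register $(a,i;c,j)$ for each node $(a,i)$ with $a<c$. All of these have length $(K-c)n$. Thus
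\[
A=\binom K3n^3\ge\frac{((K-2)n)^3}6,\qquad B=\binom K2n^2\ge\frac{((K-2)n)^2}2,
\]
and \eqref{eq:hyp} holds. Fix a labeling and apply Proposition~\ref{prop:scheme}.

Block $c$ receives an \emph{entry} $t_{c,1}$ and computes
\begin{align*}
g_{c,j}&=\sigma\Big(t_{c,j}-\tfrac12+\alpha\sum_{a<c}\sum_iv_{(a,i;c,j)}\,g_{a,i}+\alpha^2v_{(c,j)}(x)\Big),\\
t_{c,j+1}&=2t_{c,j}-4g_{c,j}.
\end{align*}
Here $\alpha>0$ is small, and the terms with $\alpha$ are absent for $c=K$. Depending on its entry, a block stays idle, points to one of its nodes, or acts as a chain.

\paragraph{Pointing to a node.}
First let $\alpha=0$. With entry $0$, all pre-activations in the block are strictly negative. Put $\iota=2^{-n-2}$, $\vartheta=\frac12-\iota$ and $P_j=2^{1-j}(1-\iota)$. With entry $P_j$, we have $t_{c,l}\le(1-\iota)/2$ for $l<j$, and $g_{c,j}=\vartheta$. For $j<l\le n$ we have $t_{c,l}=2^{l-j}\iota\le1/8$. So node $j$ has a strictly positive pre-activation, and all other nodes have strictly negative ones. These signs persist under small perturbations.

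\paragraph{Reading a register.}
To read the vector register $(c,j)$, give entry $P_j$ to block $c$ and entry $0$ to all earlier blocks. For small $\alpha$, only node $(c,j)$ is active in the first $c$ blocks, and
\[
\alpha^{-2}\Big(\sum_lg_{c,l}-\vartheta\Big)=v_{(c,j)}(x).
\]
To read the scalar register $(a,i;c,j)$, do the same but give entry $P_i$ to block $a$. Now only $(a,i)$ and $(c,j)$ are active in the first $c$ blocks, and $g_{a,i}=\vartheta+O(\alpha^2)$. So
\[
(\alpha\vartheta)^{-1}\Big(\sum_lg_{c,l}-\vartheta\Big)=v_{(a,i;c,j)}+O(\alpha).
\]
In either case, call the value read $\bar v$.

\paragraph{Shifting.}
Since $k\beta\le(K-c)n$, we can write $k\beta=s_{c+1}+\dots+s_K$ with $0\le s_{c'}\le n$. Give block $c+1$ the entry $2^{s_{c+1}-n}|\bar v|$. Give each later block $c'$ the entry $2^{s_{c'}-n}t_{c'-1,n+1}$. As $\alpha\to0$, all the $g$'s converge, the terms with $\alpha$ vanish, and these blocks become chains. Hence $t_{K,n+1}\to\tau(2^{k\beta}v_\rho(x))$. Since $X$ is finite, one value of $\alpha$ meets the error tolerance at every point.

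\paragraph{Counting nodes.}
A small circuit computes the role and the exponent of each block from $(\rho,k)$. By Appendix~\ref{app:ops}, the entries then cost $\pl$ nodes, with the constants $M$ chosen after $\alpha$. A separate chain of length $Knh/\beta=o(Kn)$ computes $t'$. The key costs $\log\Delta+\pl$ nodes, and everything else costs $\pl$. The total is
\[
(1+o(1))Kn+\log\Delta+\pl\le(1+O(\eps))u^*+\log\Delta+\pl .
\]
Rescaling $\eps$ proves the upper bound.

\subsection{Lower bound}\label{app:lower}

We use Warren's bound in the following form \cite{GJ}. The signs in $\{-,0,+\}$ of $M$ polynomials of degree at most $\ell$ in $P$ real variables take at most
\begin{equation}\label{eq:warren}
\big(8e\ell\max\{1,M/P\}\big)^P
\end{equation}
joint values.

Let $U\le N$, and let $S\subseteq X$ have $m$ points and rank $r$. An affine function on $S$ has $r$ parameters. So the first $j$ nodes have at most $\varphi(j)=rj+j^2/2$ parameters in total.

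Divide the nodes into consecutive blocks of $t=\lceil3\eps^{-1}\log N\rceil$, the last one possibly shorter. Fix which nodes before block $k$ are active at each point of $S$. Consider a point, a node of block $k$, and an on/off pattern of the earlier nodes in that block. The resulting pre-activation is a fixed polynomial of degree at most $U+1$ in the parameters. There are at most $m2^t$ such polynomials, and their signs determine the activity of block $k$ on $S$. By \eqref{eq:warren}, the block multiplies the number of patterns by at most
\[
\big(8e(U+1)m2^t\big)^{\varphi(kt)}\le2^{(1+\eps)t\varphi(kt)}.
\]
Rounding the output requires the signs of at most $mq\le m2^t$ further polynomials, so it counts as one more block. Since $\int_0^u\varphi=\Phi(u,r)$, we obtain
\begin{equation}\label{eq:count}
\log\#\{\text{labelings of $S$ that are fit}\}\le(1+\eps)\sum_{k=1}^{\lceil U/t\rceil+1}t\varphi(kt)\le(1+\eps)\Phi(U+3t,r).
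\end{equation}

Choose $S$ with $mb=\Phi(u^*,r)$, and note that $u^*\le(6Nb)^{1/3}\le N$. If $U+3t\le(1-\eps)u^*$, the right side of \eqref{eq:count} is at most $(1+\eps)(1-\eps)^2mb\le(1-\eps)mb$. The fraction of labelings that are fit is then at most $2^{-\eps mb}\le2^{-\eps(u^*)^3/6}$. \qed

\section{Proof of Theorem~\ref{thm:fnn}}\label{app:fnn}

\subsection{Part (a)}

After an injective projection to a line, any labeling is an affine combination of $N$ ReLUs. This can be computed in width $N$ and depth $1$, or in width $3$ and depth $N$. We may therefore assume $w,L<N$. Put
\[
n=\lfloor(1-3\eps)w\rfloor,\qquad g=\lfloor\log(\eps w)\rfloor,\qquad K=\lceil1/\eps\rceil,
\]
and let $\ell$ be the largest multiple of $\beta$ with $K\ell\le(1-3\eps)L$.

The network begins with a stage that computes the key and step 1 of the scheme. It continues with $K$ segments of $\ell$ layers each. Every layer of a segment has $n$ \emph{main nodes} and two groups of $2^g$ nodes that form two chains. A further $\pl$ nodes per layer carry control signals. Before and after each segment we insert $\pl$ layers for control operations.

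There are $n$ vector registers, each of length $K\ell g$. Their numerators are computed in the first layer and carried through the initial stage. Each weight between main nodes in consecutive layers of segment $c<K$ is a scalar register of length $(K-c)\ell g$. Hence
\[
A=\binom K2n^2(\ell-1)\ell g\ge(1-O(\eps))\frac{w^2L^2}2\log w,\qquad B=nK\ell g\ge(1-O(\eps))\,wL\log w .
\]
So \eqref{eq:hyp} holds when $C$ is large enough.

\paragraph{Reading a register.}
Give each vector register and each main node a distinct binary name. A \emph{pointer} $\pi$ is a string of control bits that holds one of these names or an unused one. The Hamming distance $\mathrm{Ham}(\pi,j)$ to a fixed name $j$ is affine in these bits.

The initial stage ends with a layer of nodes $\sigma(2-8\,\mathrm{Ham}(\pi,\rho)+v_\rho(x))$, one for each vector register $\rho$. If $\pi$ names $\rho$, their sum is $2+v_\rho(x)$.

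For scalar registers we use two pointers, $\pi_0$ for even layers and $\pi_1$ for odd layers. A main node $j$ in a layer of parity $e$ outputs
\[
m_j=\sigma\Big(2-8\,\mathrm{Ham}(\pi_e,j)+\sum_iv_{(i,j)}m_i\Big),
\]
where the sum runs over the scalar registers that enter $j$. To read register $(i,j)$, point to $i$ and to $j$. Then $m_i=2$ and $m_j=2+2v_{(i,j)}\in[0,4]$. Every other main node has pre-activation at most $-2$. A running sum of all main nodes therefore equals $4+2v_{(i,j)}$ at the end of the segment.

\paragraph{Shifting and counting.}
In each segment, a chain can apply $t\mapsto\tau(2^st)$ for any $0\le s\le\ell g$. We feed the absolute value of the register to the first chain, starting with the first segment after it is read. This computes $t$ exactly. The second chain computes $t'$ in the same way, and step 3 follows.

The width is at most $n+2\eps w+\pl\le w$. The key takes at most $(\log\Delta)/g+\pl\le2\eps L+\pl$ layers. So the depth is at most $2\eps L+K\ell+\pl\le L$. Unused layers carry the output. \qed

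\subsection{Part (b)}

Suppose some $S$ of rank $r$ has $|S|b>(1+5\eps)\Psi(r)$. Pass to a subset, of rank at most $r$, whose size $m$ satisfies $(1+5\eps)\Psi(r)<mb\le3\Psi(r)$.

On this subset the first $l$ layers have at most $P_l=rw+lw(w+1)$ parameters, and the whole network has at most $P_L$. Note that $m\le3P_lL^2\log w$ for every $l\ge1$. Given the activity of the earlier layers, layer $l$ is governed by $mw$ polynomials of degree at most $L+1$. By \eqref{eq:warren} and $L\le w^\eps$, it multiplies the number of patterns by at most
\[
\big(24e(L+1)L^2w\log w\big)^{P_l}\le w^{(1+4\eps)P_l}.
\]
In the same way, the output contributes a factor at most $(qw^2)^{P_L}$.

We have $\sum_{l\le L}P_l\log w=(1+o(1))\Psi(r)$. Since $\log q=o(L)$, we also have $P_L\log(qw^2)=o(\Psi(r))$. So at most $2^{(1+5\eps)\Psi(r)}<q^m$ labelings of the subset are fit, a contradiction. \qed

\section{Proofs of the corollaries}

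\subsection{Proof of Corollary~\ref{cor:growth}}

If $U\ge N$, then $G=N$ and all labelings are fit. Otherwise the upper bound follows from \eqref{eq:count}, with the labels outside $S$ counted freely.

For the lower bound put $u=(1-2\eps)U$, $a=\lfloor u^3/6\rfloor$ and $\kappa=\lfloor u^2/2\rfloor$. Let $X'\subseteq X$ be a largest union of $\kappa$ affinely independent sets and at most $a$ further points. The matroid union theorem \cite{Ox} states that
\[
|X'|=\min_{S\subseteq X}\big(\min\{|S|,a\}+\kappa\rk(S)+|X\setminus S|\big).
\]
So $|X'|\ge(1-O(\eps))G$, and in particular $|X'|\to\infty$. Every $S\subseteq X'$ satisfies $|S|\le\Phi(u,\rk S)$. By Theorem~\ref{thm:main}, $U-2$ nodes memorize $X'$. Two more nodes threshold the output on all of $X$. This gives at least $2^{|X'|}$ labelings, and $\eps$ is arbitrary.

\subsection{Proof of Corollary~\ref{cor:fnn}}

Take $\eps=1/10$, and let $n$ be the least multiple of $\beta$ with $n\ge u^*$. Use the construction of Appendix~\ref{app:fnn} with $g=1$ and only two layers of $n$ main nodes, followed by chains of $n$ layers. There are $n$ vector registers and $n^2$ scalar registers, all of length $n$, so \eqref{eq:hyp} holds. The first $\log\Delta+\pl$ layers have width $n+\pl$. The remaining $n+\pl$ layers have width $\pl$. Since $u^*\ge1$, the bound follows.

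\subsection{Proof of Corollary~\ref{cor:best}}

We have $\rk(S)=\min\{|S|,d+1\}\ge(d+1)|S|/N$. Hence $\Phi(u,\rk S)\ge(|S|/N)\Phi(u,d+1)$, and the constraint for $S=X$ implies all the others. Since $\rk(X')\le d+1$, the value of $u^*$ for $X'$ is at least its value for $X$. Now apply Theorem~\ref{thm:main} to both sets.

\subsection{Proof of Corollary~\ref{cor:resnet}}

Since $u=o(d)$, Corollary~\ref{cor:best} gives $u^*=(1+o(1))u$. The class index is a linear function of its one-hot encoding, so the lower bound follows from Theorem~\ref{thm:main}.

For the upper bound, let $d'=d-\lceil2u\rceil=(1-o(1))d$, and let $\Pi$ be a standard Gaussian $d'\times d$ matrix. Almost surely $\Pi X$ is in general position in $\R^{d'}$. With probability $1-O(1/N)$, the map $\Pi$ multiplies every distance in $X$ by a factor in $[N^{-3},N^2]$. Fix such a $\Pi$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:best}, a network with $(1+o(1))u\le2u$ nodes memorizes $\Pi X$.

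Choose orthonormal vectors $k_j\in\ker\Pi$, one for each node. Residual block $j$ has a single node, which simulates $g_j$ and adds $Mg_jk_j$ to the state $h$. Later blocks read $\Pi h=\Pi x$ and $\ip{k_j}h/M=g_j+\ip{k_j}x/M$. As $M\to\infty$ the simulated output converges to $y(x)$ on $X$. For large $M$, the last layer converts it to the exact one-hot vector with $q-1$ thresholds. These take fewer than $2q=o(u)$ nodes. \qed

\section{Proofs of Lemmas~\ref{lem:split} and~\ref{lem:forster}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:split}}

Identify $x$ with $\tilde x\ne0$. Start with $V_0=\{0\}$. While $V_{k-1}\neq\R^D$, choose a subspace $V_k\supsetneq V_{k-1}$ that maximizes
\[
\delta_k=\frac{|X_k|}{\dim V_k-\dim V_{k-1}},\qquad X_k=X\cap(V_k\setminus V_{k-1}).
\]
Then $1\le\delta_k\le N$. Also $\delta_{k+1}\le\delta_k$, since otherwise $V_{k+1}$ would have been a better choice than $V_k$. Define $p_0=\min\{1,\kappa/\delta_k\}$ on $X_k$.

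Let $V$ be a subspace. Comparing $V_k$ with $(V\cap V_k)+V_{k-1}$ gives
\[
|X_k\cap V|\le\delta_k\big(\dim(V\cap V_k)-\dim(V\cap V_{k-1})\big).
\]
Multiply by $\kappa/\delta_k$ and sum over $k$. This yields $\sum_{x\in X\cap V}p_0(x)\le\kappa\dim V$.

Let $m$ be the last index with $\delta_m>\kappa$, or $0$ if there is none. Then
\[
\sum_x(1-p_0(x))=|X\cap V_m|-\kappa\dim V_m\le a .
\]

Let $p$ be $p_0$ rounded up to an integer power of $1+\eps$. Both required inequalities follow. Since $N^{-2}\le p_0\le1$, the function $p$ takes $O(\eps^{-1}\log N)$ values, all at most $1$. It is nondecreasing in $k$, so each sublevel set has the form $X\cap V_k$. A generic linear functional that vanishes on $V_k$ vanishes at no other point of $X$. \qed

\subsection{Proof of Lemma~\ref{lem:forster}}

This is a weighted form of the theorem of Barthe and Forster \cite{Barthe,For}, and we include a short proof. On the matrices $0\prec P\preceq I$, consider
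\[
\mathcal F(P)=\sum_xp(x)\ln(\tilde x^\top P\tilde x)-\kappa_2\ln\det P .
\]
We first show that $\mathcal F$ attains its minimum. Linear independence survives small perturbations, and $X$ is finite. So there is $\eta>0$ such that, for every subspace $V$, the points $\tilde x$ at distance less than $\eta$ from $V$ have rank at most $\dim V$. Their total weight is then at most $\kappa_1\dim V$.

Let $P$ have eigenvalues $e^{-s_j}$, where $s_j\ge0$. Let $V_s$ be the span of the eigenvectors with $s_j>s$. If $\dist(\tilde x,V_s)\ge\eta$, then $\tilde x^\top P\tilde x\ge\eta^2e^{-s}$. Hence
\[
\sum_xp(x)\ln\frac{\eta^2}{\tilde x^\top P\tilde x}
\le\int_0^\infty\sum_xp(x)\,\mathbf 1[\dist(\tilde x,V_s)<\eta]\,ds
\le\kappa_1\int_0^\infty\dim V_s\,ds=\kappa_1\sum_js_j .
\]
So $\mathcal F(P)\ge\mathrm{const}+(\kappa_2-\kappa_1)\sum_js_j$. The sublevel sets of $\mathcal F$ are therefore compact, and a minimizer $P$ exists.

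Put $T=P^{1/2}$. For a unit vector $v$ and $0\le t<1$, the matrix $T(I-tvv^\top)T$ is feasible. The derivative of $\mathcal F$ along this path at $t=0$ equals $\kappa_2-\sum_xp(x)\ip v{z_x}^2$. It must be nonnegative, which is the claim. \qed

\end{document}
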